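\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An Exact Sum-Matched Sampler with Rejection Rate $O(n^{-3/2})$ for Bayesian Inference in Logistic Item Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bechger, Maris, and Marsman (2018) argue that the rejection rate of the sum-matched Metropolis-Hastings sampler vanishes at the square-root rate as the number of items $n$ grows. We compute its limit and find that it is positive when the items differ in discrimination. We then derive a weighted sum-matched sampler whose output is an exact and independent sample from the posterior, and whose rejection rate is $O(n^{-3/2})$. The rate follows from a finite-sample bound that holds for every response pattern and that covers polytomous items and multidimensional abilities. Under simple structure or Gaussian loadings, the dimension may grow almost as fast as $\sqrt n$.
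\end{abstract}

\section{Introduction}
A student with ability $\eta\in\R^d$ answers $n$ items. Item $i$ has a loading $a_i\in\R^d$ and a finite set of scores $\mathcal S_i\subset[0,1]$ that contains $0$ and $1$. Given $\eta$, the scores are independent, and score $s$ has probability $p_i(s|a_i\cdot\eta)$, where
\[
p_i(s|\psi)=\exp\{s\psi+b_{is}-K_i(\psi)\},\qquad K_i(\psi)=\log\sum_{s\in\mathcal S_i}e^{s\psi+b_{is}} .
\]
With a prior density $f=e^{-U}$ and observed scores $\mathbf x$, the posterior is
\begin{equation}\label{post}
f(\eta|\mathbf x)\propto e^{-Q(\eta)},\qquad Q(\eta)=U(\eta)+\sum_{i=1}^n\big[K_i(a_i\cdot\eta)-x_i\,a_i\cdot\eta\big].
\end{equation}
We want to sample from (\ref{post}). Binary scores give the \emph{two-parameter logistic (2PL) model}, its multidimensional version, and Bayesian logistic regression. Equally spaced scores give the \emph{generalized partial credit model}. We assume throughout that the loadings span $\R^d$. Unless stated otherwise, $U$ is convex and has a bounded, continuous third derivative, as it does for normal and logistic priors.

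For binary items and $d=1$, Marsman, Maris, Bechger, and Glas (2015) proposed to simulate one threshold per item and to offer, as a Metropolis-Hastings proposal, the order statistic that reproduces the number of correct answers. Bechger, Maris, and Marsman (2018) call this the \emph{Sum-Matched Metropolis-Hastings (SM-MH) algorithm}. Their main result is that the proposal converges to the true ability, within bounds of width of order $n^{-1/2}$. They conclude that the acceptance rate tends to one at this rate, so that in the limit a posterior draw costs one simulated response pattern. They leave polytomous items for future research.

The posterior also has width of order $n^{-1/2}$, so convergence of the proposal does not determine the acceptance rate. Theorem~\ref{thm:limit} gives the limit of that rate, and it is below one for a typical 2PL test. Our main result, Theorem~\ref{thm:main}, shows that a different way of matching sums achieves the original goal in a stronger form. The draws are exact and independent for every $n$. In fixed dimension each draw costs $1+O(n^{-3/2})$ simulated response patterns on average. The items may be polytomous and the dimension may grow with $n$.

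We begin with the distributional identity on which the sampler rests. We then construct the algorithm, bound its rejection rate, and compare it with other methods in the discussion. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\section{A Lemma}
Let $G_{is}$ be independent standard Gumbel variables; these are our \emph{auxiliary variables}. It is well known that the score that maximizes $s\psi+b_{is}+G_{is}$ has distribution $p_i(\cdot|\psi)$. One sample of auxiliary variables therefore gives a response pattern for every ability at once. To find the ability at which the \emph{weighted} sum of the simulated scores matches a vector $t$, we minimize the convex, piecewise linear function
\begin{equation}\label{Phi}
\Phi(\eta)=\sum_{i=1}^n\max_{s\in\mathcal S_i}\{s\,a_i\cdot\eta+b_{is}+G_{is}\}-t\cdot\eta .
\end{equation}

\begin{lemma}\label{lem:pivot}
Let $t$ be an interior point of $\mathcal Z=\{\sum_iu_ia_i:0\le u_i\le1\}$. Let $\eta^*$ be the lexicographically largest minimizer of $\Phi$, let $Y_i$ be the set of scores that attain the $i$th maximum at $\eta^*$, and call $Y=(Y_1,\dots,Y_n)$ the pattern.
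\begin{enumerate}
\item[(a)] Almost surely, $Y_j$ has two elements for $j$ in a set $B$ of exactly $d$ items, called pivots, whose loadings form a basis. All other $Y_i$ have one element.
\item[(b)] The numbers $v_j$ defined by $\sum_{j\in B}v_ja_j=\sum_i\sum_{s\in Y_i}s\,a_i-t$ lie in $[0,1]$.
\item[(c)] Given $Y$, the density of $\eta^*$ is proportional to $e^{-Q_Y}$, where
\[
Q_Y(\eta)=\sum_{i=1}^nK_i(a_i\cdot\eta)-t\cdot\eta+\sum_{j\in B}\big[K_j(a_j\cdot\eta)-v_j\,a_j\cdot\eta\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to a bounded function, $\Phi(\eta)$ equals $\max_{z\in\mathcal Z}(z-t)\cdot\eta$, which tends to infinity with $|\eta|$. Hence the minimizers form a nonempty compact convex set, and $\eta^*$ is an extreme point of it. If the loadings of the items with $|Y_i|\ge2$ were all orthogonal to some $h\neq0$, then $\Phi$ would be affine, and so constant, on a short segment centered at $\eta^*$. These loadings therefore span $\R^d$.

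On the other hand, if $\sum_i(|Y_i|-1)>d$, then $\eta^*$ solves $d+1$ equations
\[
(s-s')\,a_i\cdot\eta=b_{is'}-b_{is}+G_{is'}-G_{is},
\]
with $s'=\min Y_i$ and distinct pairs $(i,s)$, $s\ne s'$. For each of the finitely many such systems, the right-hand sides have a joint density and the left-hand sides range over a subspace of dimension at most $d$. So this event has probability zero, and (a) follows.

(b) Write $Y_j=\{y_j^-<y_j^+\}$ for $j\in B$ and $Y_i=\{y_i\}$ otherwise. Zero is a subgradient of $\Phi$ at $\eta^*$, so $t=\sum_{i\notin B}y_ia_i+\sum_{j\in B}u_ja_j$ with $u_j\in[y_j^-,y_j^+]$. Then $v_j=y_j^-+y_j^+-u_j$ lies in the same interval.

(c) Fix a pattern $y$ that has positive probability. At any point $\eta$ where the sets of maximizing scores are those of $y$, we have, for small $h$,
\[
\Phi(\eta+h)-\Phi(\eta)=\sum_{i\notin B}y_i\,a_i\cdot h+\sum_{j\in B}\max\{y_j^-a_j\cdot h,\;y_j^+a_j\cdot h\}-t\cdot h .
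\]
By convexity, this local function decides whether $\eta$ is the lexicographically largest minimizer. It depends on $y$ only, and $y$ does occur at $\eta^*$, so every such point is the lexicographically largest minimizer.

For $j\in B$, let $\psi_j$ be the point where the two lines $\psi\mapsto s\psi+b_{js}+G_{js}$, $s=y_j^\pm$, cross. We have shown that $Y=y$ precisely when the solution of $a_j\cdot\eta=\psi_j$, $j\in B$, has the maximizing scores of $y$, and this solution is then $\eta^*$. Put $c_s=s\psi+b_{js}$ and integrate over the height $w$ of the crossing. On the event that all other lines of item $j$ pass below the crossing, the density of $\psi_j$ is
\[
(y_j^+-y_j^-)\int_{\R} \exp\Big(c_{y_j^-}+c_{y_j^+}-2w-\sum_se^{c_s-w}\Big)dw=(y_j^+-y_j^-)\,p_j(y_j^-|\psi)\,p_j(y_j^+|\psi).
\]
The items are independent, and the map from $\eta$ to $(a_j\cdot\eta)_{j\in B}$ has a constant Jacobian. On $\{Y=y\}$, the density of $\eta^*$ is thus proportional to
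\[
\prod_{i\notin B}p_i(y_i|a_i\cdot\eta)\prod_{j\in B}p_j(y_j^-|a_j\cdot\eta)\,p_j(y_j^+|a_j\cdot\eta),
\]
which is proportional to $e^{-Q_y(\eta)}$ by the definition of the $v_j$.
\end{proof}

In words, $\eta^*$ is an exact draw from a flat-prior posterior for a slightly longer test. The student has weighted sum $t$ on the original items and has taken $d$ of them a second time, with fractional scores $v_j$. For each fixed $d$, the number of extra items does not grow with $n$.

The lemma is a weighted and multidimensional counterpart of Lemma~1 in Bechger et al.\ (2018), from whom we take the idea of conditioning on the simulated pattern. For binary items $\eta^*$ is a form of regression quantile, and the decomposition of its density by bases is due to Koenker and Bassett (1978). Sampling by optimizing a randomly perturbed function is known as perturb-and-MAP (Papandreou \& Yuille, 2011) or randomize-then-optimize (Bardsley, Solonen, Haario, \& Laine, 2014).

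\section{About the Algorithm}
\subsection{The Simplest Case}\label{sec:simple}
Take $d=1$ and binary items with $a_i>0$, $b_{i0}=0$ and $b_{i1}=b_i$. Let $F_i(\eta)=p_i(1|a_i\eta)$. Up to a constant, the $i$th maximum in (\ref{Phi}) is $a_i\max(\eta-z_i,0)$, where $z_i=(G_{i0}-G_{i1}-b_i)/a_i$ has distribution function $F_i$. Hence $\eta^*$ is the weighted order statistic $z_j$ determined by
\[
\sum_{i:\,z_i<z_j}a_i\;\le\; t\;<\sum_{i:\,z_i\le z_j}a_i .
\]

\begin{example}
Let $(a_1,a_2,a_3)=(1,2,3)$ and $t=4$. If $z_2<z_1<z_3$, the cumulative weights are $2$, $3$ and $6$. So $\eta^*=z_3$, item $3$ is the pivot, and $v_3=(6-4)/3=2/3$.
\end{example}

The most direct use of Lemma~\ref{lem:pivot}, in any dimension, is to set $t=\sum_ix_ia_i$ and to move from the current value $\eta$ to $\eta^*$ with probability $\min\{1,\alpha\}$, where
\begin{equation}\label{wmh}
\alpha=\frac{w(\eta^*)}{w(\eta)},\qquad w(\eta)=e^{Q_Y(\eta)-Q(\eta)}=f(\eta)\prod_{j\in B}e^{K_j(a_j\cdot\eta)-v_ja_j\cdot\eta}.
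\end{equation}
We call this the \emph{Weighted Sum-Matched Metropolis-Hastings (WSM-MH) algorithm}. It is defined when $t$ is interior to $\mathcal Z$. The pattern is drawn independently of $\eta$, so the kernel is a mixture of independence samplers and leaves the posterior invariant (Tierney, 1994). We will see that its rejection rate is $O(n^{-1/2})$.

\subsection{The General Case}
To do better, we correct for the prior and the pivots before we decide whether to accept. An affine map removes their effect on the mode and the curvature. A small radial stretch then makes the proposal dominate the posterior everywhere, so that rejection sampling can replace the Markov chain.

\subsubsection{Matching the Mode and the Curvature}
The function $Q$ is strictly convex and tends to infinity, so it has a unique minimizer $\hat\eta$. Let $H=\sum_iK_i''(a_i\cdot\hat\eta)a_ia_i^\top$ be the test information at $\hat\eta$. We pass to \emph{standard coordinates} by replacing $\eta$ with $H^{1/2}(\eta-\hat\eta)$, $a_i$ with $H^{-1/2}a_i$, and $b_{is}$ with $b_{is}+s\,a_i\cdot\hat\eta$. The model keeps its form, and now
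\[
\nabla Q(0)=0,\qquad \sum_iK_i''(0)\,a_ia_i^\top=I .
\]
In these coordinates, let $\Omega=\nabla^2U(0)$, let $M$ be a number with $|\nabla^3U(\eta)[h,h,h]|\le M|h|^3$ for all $\eta$ and $h$, and put
\[
\rho=\max_i|a_i|,\qquad \sigma=\Big\|\sum_ia_ia_i^\top\Big\|,\qquad N(g)=\Big\|\sum_i|a_i\cdot g|\,a_ia_i^\top\Big\| .
\]

We apply Lemma~\ref{lem:pivot} with $t=\sum_iK_i'(0)a_i$. Since $0<K_i'<1$, this point is interior to $\mathcal Z$ for every $\mathbf x$, including zero and perfect scores. Given $Y$, let $m$ be the minimizer of $Q_Y$ and define
\begin{equation}\label{VW}
\begin{gathered}
C=\big(\nabla^2Q_Y(m)\big)^{-1/2}(I+\Omega)^{1/2},\\
V(h)=Q(h)-Q(0),\qquad W(h)=Q_Y(m+Ch)-Q_Y(m).
\end{gathered}
\end{equation}
The posterior is proportional to $e^{-V}$, and given $Y$ the density of $C^{-1}(\eta^*-m)$ is proportional to $e^{-W}$. At the origin, both $V$ and $W$ have value zero, gradient zero and Hessian $I+\Omega$. With $\chi=\max\{1,\|C\|\}$, set
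\begin{equation}\label{eps}
\beta=\rho\chi,\qquad \varepsilon=\frac{\rho\chi^3}{8}\Big(\sigma\|C-I\|+N(m)+\Big\|\sum_{j\in B}a_ja_j^\top\Big\|\Big)+\frac M6 .
\end{equation}

\begin{lemma}\label{lem:close}
For all $h\in\R^d$, with $r=|h|$,
\begin{equation}\label{close}
\min\{V(h),W(h)\}\ge\frac{r^2}{2+\beta r},\qquad |V(h)-W(h)|\le\varepsilon r^3 .
\end{equation}
\end{lemma}

\begin{proof}
The derivatives of $K_i$ are the cumulants of a variable in $[0,1]$. Its central moments satisfy $\nu_2\le1/4$ and $|\nu_3|,\nu_4\le\nu_2$, and its fourth cumulant is $\nu_4-3\nu_2^2$. Hence
\begin{equation}\label{cum}
|K_i'''|\le K_i''\le\tfrac14,\qquad |K_i''''|\le\tfrac14 .
\end{equation}
As in Bach (2010), it follows that $K_i''(\psi+s)\ge e^{-|s|}K_i''(\psi)$. Integrating twice, and using $e^{-|s|}\ge(2-|s|)/(2+|s|)$, we get
\begin{equation}\label{breg}
K_i(\psi+s)-K_i(\psi)-K_i'(\psi)s\ge K_i''(\psi)\big(e^{-|s|}-1+|s|\big)\ge\frac{K_i''(\psi)s^2}{2+|s|}.
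\end{equation}
Sum (\ref{breg}) over the terms of $V$ and of $W$. Since $U$ is convex, $\Omega\succeq0$, and both $|a_i\cdot h|$ and $|a_i\cdot Ch|$ are at most $\beta r$, the first inequality in (\ref{close}) follows.

For the second, let $R_i(\psi,s)=K_i(\psi+s)-K_i(\psi)-K_i'(\psi)s-K_i''(\psi)s^2/2$. By Taylor's theorem and (\ref{cum}),
\begin{equation}\label{rem}
|R_i|\le|s|^3/24,\qquad|\partial_\psi R_i|\le|s|^3/24,\qquad|\partial_sR_i|\le s^2/8 .
\end{equation}
The Taylor polynomials of degree two of $V$ and $W$ coincide. Hence
\begin{align*}
W(h)-V(h)={}&\sum_i\big[R_i(a_i\cdot m,a_i\cdot Ch)-R_i(a_i\cdot m,a_i\cdot h)\big]\\
&+\sum_i\big[R_i(a_i\cdot m,a_i\cdot h)-R_i(0,a_i\cdot h)\big]+\sum_{j\in B}R_j(a_j\cdot m,a_j\cdot Ch)-R_U(h),
\end{align*}
where the remainder of $U$ satisfies $|R_U(h)|\le Mr^3/6$. Let $h_\tau=h+\tau(C-I)h$, so that $|h_\tau|\le\chi r$ for $0\le\tau\le1$. By (\ref{rem}) and the Cauchy-Schwarz inequality, the first sum has absolute value at most
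\[
\frac18\int_0^1\sum_i(a_i\cdot h_\tau)^2\,|a_i\cdot(C-I)h|\,d\tau\le\frac18\rho\chi^2\sigma\|C-I\|r^3 .
\]
The second is bounded by $\sum_i|a_i\cdot m||a_i\cdot h|^3/24\le\rho N(m)r^3/24$, and the third by $\rho\chi^3\|\sum_{j\in B}a_ja_j^\top\|r^3/24$. The four bounds add up to at most $\varepsilon r^3$.
\end{proof}

\subsubsection{The Weighted Sum-Matched Rejection Algorithm}
The difference $W-V$ need not be bounded, so we cannot yet use rejection sampling. We first transform the proposal, in the spirit of Marsaglia (1984). Define
\begin{equation}\label{T}
\begin{gathered}
\gamma(r)=1+2\varepsilon r(2+\beta r),\qquad T(h)=\gamma(|h|)\,h,\\
\kappa=5\varepsilon\big[(d+2)^{3/2}+(d+2)^3\beta^3\big].
\end{gathered}
\end{equation}
The map $T$ is a diffeomorphism of $\R^d$. Its Jacobian is $J(h)=\gamma(r)^{d-1}[\gamma(r)+r\gamma'(r)]$, with $r=|h|$.

\begin{lemma}\label{lem:reject}
Let $V$ and $W$ be convex functions that vanish at the origin and satisfy (\ref{close}). Then
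\begin{equation}\label{acc}
\pi(h):=J(h)\exp\{W(h)-V(T(h))-\kappa\}\le1\quad\text{for all }h.
\end{equation}
Draw $h$ from the density proportional to $e^{-W}$ and accept it with probability $\pi(h)$. The probability of acceptance is at least $e^{-2\kappa}$ and, given acceptance, $T(h)$ has the density proportional to $e^{-V}$.
\end{lemma}

\begin{proof}
By convexity, $V(T(h))\ge\gamma(r)V(h)\ge V(h)+2\varepsilon r^3\ge W(h)+\varepsilon r^3$. Write $D=d+2$. Since $r\gamma'\le2(\gamma-1)$, we have $\log J\le D(\gamma-1)$. Hence
\begin{align*}
\log\pi(h)+\kappa&\le\varepsilon\big[(4Dr-r^3/2)+(2D\beta r^2-r^3/2)\big]\\
&\le\varepsilon\big[(8D/3)^{3/2}+\tfrac{128}{27}D^3\beta^3\big]\le\kappa,
\end{align*}
where we maximized the two parentheses separately. This proves (\ref{acc}).

Let $Z_V=\int e^{-V}$ and $Z_W=\int e^{-W}$; both are finite by (\ref{close}). By a change of variables, the density of $T(h)$ on the event of acceptance is $e^{-\kappa}e^{-V}/Z_W$. So an accepted value has the stated law, and the probability of acceptance is $e^{-\kappa}Z_V/Z_W$. The hypotheses are symmetric in $V$ and $W$, so $e^{-\kappa}Z_W/Z_V$ is also a probability. Thus $Z_V/Z_W\ge e^{-\kappa}$.
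\end{proof}

Together, the three lemmas give the \emph{Weighted Sum-Matched Rejection (WSM-R) algorithm}.

\begin{algorithm}[H]
\caption{WSM-R Algorithm}\label{alg}
Find $\hat\eta$, pass to standard coordinates, and set $t=\sum_iK_i'(0)a_i$.
\begin{enumerate}
\item Sample the auxiliary variables and minimize (\ref{Phi}) to obtain $\eta^*$ and $Y$.
\item Compute $m$, $C$, $\beta$, $\varepsilon$ and $\kappa$ from $Y$, and set $h=C^{-1}(\eta^*-m)$.
\item With probability $\pi(h)$, return $\hat\eta+H^{-1/2}T(h)$. Otherwise go to Step 1.
\end{enumerate}
\end{algorithm}

\subsection{Computational Complexity}
Suppose that the number of scores per item is bounded. For $d=1$, Step~1 is a weighted selection, which takes $O(n)$ expected time with a weighted form of quickselect (Hoare, 1961). For $d>1$ it is a linear program of the kind solved in quantile regression. The points $\hat\eta$ and $m$ minimize smooth convex functions, and a Newton step for either costs $O(nd^2)$ operations, apart from evaluating the prior. All remaining quantities cost $O(nd^2)$ as well. We treat the two minimizers as known. The Appendix shows that, after a change of constants, the output remains exact when they are computed only up to a positive tolerance.

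\section{Efficiency of the Algorithms when $n$ Increases}
We first determine the limiting acceptance rate of the original SM-MH algorithm. We then bound the rejection rates of the weighted algorithms.

\subsection{Convergence}
Return to the setting of Section~\ref{sec:simple}, and let $F_0$ be the prior distribution function. The SM-MH algorithm draws $z_r\sim F_r$ for $r=0,\dots,n$ and proposes the $(x_++1)$th smallest, say $\eta^*=z_j$, where $x_+=\sum_ix_i$. With $y_r=\one\{z_r\le z_j\}$, it accepts with probability $\min\{1,\alpha\}$, where
\begin{equation}\label{orig}
\alpha=\frac{w(\eta^*)}{w(\eta)},\qquad w(\eta)=\frac{f(\eta|\mathbf x)}{F_j'(\eta)\prod_{r\ne j}F_r(\eta)^{y_r}[1-F_r(\eta)]^{1-y_r}} .
\end{equation}

\begin{theorem}\label{thm:limit}
Let the pairs $(a_i,b_i)$ lie in a compact subset of $(0,\infty)\times\R$, and let the prior have any bounded, positive, continuous density. Let the responses be generated by an ability $\eta_0$, and suppose that the limits
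\[
\mu_k=\lim_{n\to\infty}\frac1n\sum_{i=1}^na_i^kF_i(\eta_0)[1-F_i(\eta_0)],\qquad k=0,1,2,
\]
exist. If the current value is drawn from the posterior, then the acceptance probability of the SM-MH algorithm, averaged over the responses, converges to
\[
\frac2\pi\arcsin\frac{\mu_1}{\sqrt{\mu_0\mu_2}} .
\]
\end{theorem}

The proof is in the Appendix. The argument of the arcsine is the limiting correlation between the number-correct score and the weighted score. By the Cauchy-Schwarz inequality, it equals one only if the empirical variance of the discriminations tends to zero. Otherwise the observed and simulated weighted sums differ by an amount of order $\sqrt n$. In $\log\alpha$ this difference is multiplied by $\eta^*-\eta$, which is of order $1/\sqrt n$, and the product does not vanish. The theorem does not contradict the consistency of the proposal, only the conclusion that was drawn from it.

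\begin{example}
Let the discriminations be spread uniformly over $(0.1,2.1)$, the range used by Bechger et al.\ (2018), and let $F_i(\eta_0)=1/2$ for all $i$. The correlation is about $0.885$, and the acceptance rate tends to about $0.69$.
\end{example}

\subsection{Convergence Rate}
We need a measure of the influence that the prior, or any $d$ items, can have on the information. In standard coordinates, let $\lambda$ be the smallest number such that
\begin{equation}\label{lambda}
\|\Omega\|\le\lambda,\qquad M\le\lambda^{3/2},\qquad\Big\|\sum_{j\in B}a_ja_j^\top\Big\|\le\lambda,\qquad N\Big(\sum_{j\in B}c_ja_j\Big)\le\lambda
\end{equation}
whenever $(a_j)_{j\in B}$ is a basis and all $|c_j|\le1$. The algorithm does not need to know $\lambda$.

\begin{theorem}\label{thm:main}
For all $n$ and $d$, all item parameters, and every response pattern, the WSM-R algorithm stops almost surely and returns an exact draw from the posterior (\ref{post}). Each attempt is rejected with probability at most
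\[
40\,(\sigma d\lambda)^{3/2}.
\]
\end{theorem}

\begin{proof}
The quantities $m$, $C$, $\beta$, $\varepsilon$ and $\kappa$ depend on the auxiliary variables only through $Y$. By Lemmas~\ref{lem:pivot}--\ref{lem:reject}, given $Y$, an attempt succeeds with probability at least $e^{-2\kappa}>0$, and an accepted value follows the posterior. The attempts are independent and identically distributed, so the first claim follows.

It remains to bound $2\kappa$ for every pattern. We may assume that $\sigma d\lambda\le1/2$, since otherwise the bound exceeds one. By (\ref{cum}) we have $\sigma\ge4$, so $d\lambda\le1/8$. Every nonzero loading belongs to a basis, so $\rho^2\le\lambda$.

We first bound $m$. The equation $\nabla Q_Y(m)=0$ reads
\begin{equation}\label{mode}
\sum_i\big[K_i'(a_i\cdot m)-K_i'(0)\big]a_i=g,\qquad g:=\sum_{j\in B}\big[v_j-K_j'(a_j\cdot m)\big]a_j .
\end{equation}
The coefficients of $g$ lie in $[-1,1]$, so $|g|\le\sqrt{d\lambda}$ and $N(g)\le\lambda$. By convexity, $s[K_i'(s)-K_i'(0)]\ge K_i(s)-K_i(0)-K_i'(0)s$. Taking the inner product of (\ref{mode}) with $m$ and using (\ref{breg}), we find $|m|^2/(2+\rho|m|)\le|m||g|$. Since $\rho|g|\le1/8$, this gives $|m|\le3\sqrt{d\lambda}$.

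Next we bound $N(m)$. Because $\sum_iK_i''(0)a_ia_i^\top=I$, equation (\ref{mode}) gives $g-m=\sum_i\partial_sR_i(0,a_i\cdot m)\,a_i$. For a unit vector $u$, (\ref{rem}) and the Cauchy-Schwarz inequality yield
\[
|u\cdot(g-m)|\le\frac18\sum_i(a_i\cdot m)^2|a_i\cdot u|\le\frac18N(m)|m| .
\]
The function $N$ is subadditive and satisfies $N(z)\le\rho\sigma|z|$. Therefore
\[
N(m)\le N(g)+\frac18\rho\sigma|m|\,N(m)\le\lambda+\frac3{16}N(m),
\]
and $N(m)\le2\lambda$.

Finally we bound $C$. By (\ref{cum}), $\|\nabla^2Q_Y(m)-I\|\le N(m)/4+\lambda/4\le\lambda\le1/8$. The two factors of $C$ in (\ref{VW}) are then within $\lambda$ and $\lambda/2$ of the identity. Hence $\|C-I\|\le2\lambda$, $\chi\le5/4$ and $\chi^3\le2$. Substituting in (\ref{eps}) and using $\sigma\ge4$,
\[
\varepsilon\le\frac{\sqrt\lambda}{4}(2\sigma\lambda+3\lambda)+\frac{\lambda^{3/2}}6\le\frac34\sigma\lambda^{3/2}.
\]
Also $(d+2)\beta^2\le3d\lambda\chi^2<1$, so $\kappa\le10\varepsilon(3d)^{3/2}\le39\,\sigma(d\lambda)^{3/2}$. Since $\sqrt\sigma\ge2$, the rejection probability given $Y$ is at most $2\kappa\le39(\sigma d\lambda)^{3/2}$.
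\end{proof}

We now translate the bound into rates. The conditions below refer to the original coordinates.

\begin{corollary}\label{cor}
Fix $L$. Suppose that each item has at most $L$ scores, that $|b_{is}|\le L$, and that the second and third derivatives of $U$ have operator norm at most $L$. Take $M=L\|H^{-1/2}\|^3$. The rejection probability of the WSM-R algorithm obeys the following bounds, with constants that depend on $L$ only.
\begin{enumerate}
\item[(a)] Let $|a_i|\le L$ and $\sum_ia_ia_i^\top\succeq\frac{n}{Ld}I$. For every response pattern with $\max_i|a_i\cdot\hat\eta|\le L$, it is $O\big((d^3/n)^{3/2}\big)$.
\item[(b)] If in addition each item loads on a single coordinate (simple structure), it is $O\big((d^2/n)^{3/2}\big)$.
\item[(c)] Let the $a_i$ instead be independent $\mathcal N(0,I/d)$ vectors, with $d^2\le n$. With probability $1-O(1/n)$ over the loadings, it is $O\big((d^2\log n/n)^{3/2}\big)$ for every response pattern with $|\hat\eta|\le L\sqrt d$.
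\end{enumerate}
In particular, let $d$ and the prior be fixed, let the loadings be as in (a), and let the responses be generated by any fixed ability $\eta_0$. Then the rejection probability is almost surely $O(n^{-3/2})$.
\end{corollary}

\begin{proof}
We have $K_i''(\psi)\ge p_i(0|\psi)p_i(1|\psi)$, which is bounded away from zero on bounded sets, uniformly in $i$. Below, $c$ denotes a positive constant that may change from line to line.

(a) Here $H\succeq c\sum_ia_ia_i^\top\succeq(cn/d)I$. Hence $\sigma=O(1)$, and $\rho^2$, $\|\Omega\|$ and $M^{2/3}$ are $O(d/n)$. In standard coordinates, $\|\sum_{j\in B}a_ja_j^\top\|\le d\rho^2$. For $g=\sum_{j\in B}c_ja_j$ we have $N(g)\le\sigma\max_i|a_i\cdot g|\le\sigma d\rho^2$. So $\lambda=O(d^2/n)$.

(b) Now $H$ is diagonal, and a basis contains one item for each coordinate. The factor $d$ disappears from both of the last two bounds, and $\lambda=O(d/n)$.

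(c) Write $a_i=\zeta_i/\sqrt d$. With probability $1-O(1/n)$, for all unit vectors $u$ and all sets $B$ of $d$ items,
\begin{equation}\label{gauss}
\frac n4\le\sum_i(\zeta_i\cdot u)^2\le4n,\qquad\sum_{j\in B}(\zeta_j\cdot u)^2=O(d\log n),\qquad\sum_i|\zeta_i\cdot u|^3=O(n).
\end{equation}
Indeed, the singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie within $\sqrt d+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ (Davidson \& Szarek, 2001). This gives the first statement and, with a union bound over at most $n^d$ sets, the second. For the third, $\sup_u(\sum_i|\zeta_i\cdot u|^3)^{1/3}$ has mean $O(n^{1/3}+\sqrt d)$ by Chevet's inequality. It is a $1$-Lipschitz function of the entries, so it exceeds its mean by $s$ with probability at most $2e^{-cs^2}$ (see Vershynin, 2018, for both facts).

By (\ref{gauss}), at most $\delta n$ items have $|a_i\cdot\hat\eta|>2L/\sqrt\delta$. By H\"older's inequality, these items contribute $O(\delta^{1/3}n)$ to $\sum_i(\zeta_i\cdot u)^2$, which is below $n/8$ for a small constant $\delta$. Hence $H\succeq(cn/d)I$. The standardized loadings are thus the images of the $\zeta_i$ under a matrix of norm $O(n^{-1/2})$. In standard coordinates, (\ref{gauss}) now gives $\sigma=O(1)$ and $\|\sum_{j\in B}a_ja_j^\top\|=O(d\log n/n)$. For $g=\sum_{j\in B}c_ja_j$ we get $|g|=O(d\sqrt{\log n/n})$ and, by H\"older's inequality,
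\[
N(g)\le|g|\sup_{|u|=1}\sum_i|a_i\cdot u|^3=O(|g|/\sqrt n).
\]
The prior is handled as in (a), so $\lambda=O(d\log n/n)$.

For the last statement, the strong law gives $\nabla Q(\eta_0)=o(n)$ almost surely, while $\nabla^2Q\succeq cnI$ on the unit ball around $\eta_0$. By convexity $\hat\eta\to\eta_0$. So (a) applies for all large $n$, with a larger $L$.
\end{proof}

The weights alone, without any mode finding, already give the square-root rate that was claimed for the SM-MH algorithm.

\begin{proposition}\label{prop}
Fix $d$ and the prior, and assume the conditions of Corollary~\ref{cor}(a). For large $n$ the WSM-MH algorithm is defined, and its rejection probability in stationarity is $O(n^{-1/2})$.
\end{proposition}

\begin{proof}
The conditions imply that $\hat\eta$, and hence $\nabla U(\hat\eta)$, is bounded. Since $\nabla Q(\hat\eta)=0$,
\[
\sum_ix_ia_i=\sum_i[K_i'(a_i\cdot\hat\eta)+\delta_i]\,a_i,\qquad\delta_i=a_i\cdot\Big(\sum_ka_ka_k^\top\Big)^{-1}\nabla U(\hat\eta)=O(1/n).
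\]
The $K_i'(a_i\cdot\hat\eta)$ are bounded away from $0$ and $1$, so this point is interior to $\mathcal Z$ for large $n$.

By (\ref{wmh}), $|\nabla\log w(\eta)|=O(1+|\eta-\hat\eta|)$, uniformly in $Y$. Thus $Q$ and $Q_Y$ both have gradient $O(1)$ at $\hat\eta$. Their Hessians are $O(n)$ everywhere. Put $u=\sqrt n|\eta-\hat\eta|$. By these facts and (\ref{breg}), the increments of both functions from $\hat\eta$ to $\eta$ lie between $cu-1/c$ and $(1+u^2)/c$, for some $c>0$ and all large $n$. So $u^2$ has bounded mean under the posterior and under the proposal. The result follows from $1-\min\{1,\alpha\}\le|\log w(\eta^*)-\log w(\eta)|$.
\end{proof}

\section{Discussion}
Matching the number of correct answers leaves a fixed fraction of rejections in the 2PL. Matching the weighted sum reduces the discrepancy between proposal and posterior to the prior and $d$ repeated items. Once the mode and curvature are corrected, what remains is small enough to allow exact sampling with rejection rate $O(n^{-3/2})$. The same construction handles the polytomous items that Bechger et al.\ (2018) left open, and it draws all coordinates of $\eta$ jointly, without a Gibbs sampler.

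Other samplers for these models include the exchange algorithms of Marsman, Maris, Bechger, and Glas (2017) and the data augmentation of Polson, Scott, and Windle (2013). Both produce Markov chains. The closest quantitative results concern proposals built from a Gaussian. The Laplace approximation uses the mode and the curvature, as we do. Up to model-dependent factors, its total variation error is of order $d/\sqrt n$, and this order is sharp (Katsevich, 2023); Pitt (2026) and Brown (2026) analyze the resulting independence sampler. Skew corrections reduce the error to order $1/n$ in fixed dimension (Pozza, Durante, \& Szabo, 2024) and to $d^2/n$ in general (Katsevich, 2023). Katsevich and Katsevich (2026) use $2k+1$ derivatives at the mode to reach $d^{k+1}/n^k$, up to logarithms. As approximations, the latter go to higher order and higher dimension than our proposal. However, a bound in total variation does not bound the ratio of the densities and does not yield exact draws. Theorem~\ref{thm:main} rests on a computable envelope that is valid on all of $\R^d$. We know of no earlier exact sampler for (\ref{post}) with a comparable bound on its rejection rate.

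The results have limits. They count simulated response patterns, and we have not compared running times. For $d=1$, general methods for log-concave densities also give exact draws (Devroye, 1986; Gilks \& Wild, 1992), and we do not claim to be faster. The constant in Theorem~\ref{thm:main} is not optimized, and we have not shown that the dependence on $d$ is best possible. The WSM-R algorithm needs a smooth log-concave prior, whereas the WSM-MH step is valid for any prior. Finally, Lemma~\ref{lem:pivot} uses the exponential-family form of the items, so normal-ogive models would require a new idea.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics, 4}, 384--414.
\item Bardsley, J., Solonen, A., Haario, H., \& Laine, M. (2014). Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM Journal on Scientific Computing, 36}, A1895--A1910.
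\item Bechger, T., Maris, G., \& Marsman, M. (2018). An asymptotically efficient Metropolis-Hastings sampler for Bayesian inference in large-scale educational measurement. arXiv:1808.03947.
\item Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: Iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.
\item Davidson, K., \& Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the geometry of Banach spaces} (Vol.~1, pp.~317--366). North-Holland.
\item Devroye, L. (1986). \emph{Non-uniform random variate generation}. Springer.
\item Gilks, W., \& Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. \emph{Applied Statistics, 41}, 337--348.
\item Hoare, C. (1961). Algorithm 65: Find. \emph{Communications of the ACM, 4}, 321--322.
\item Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: A refined analysis and new skew correction. arXiv:2306.07262.
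\item Katsevich, A., \& Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Koenker, R., \& Bassett, G. (1978). Regression quantiles. \emph{Econometrica, 46}, 33--50.
\item Marsaglia, G. (1984). The exact-approximation method for generating random variables in a computer. \emph{Journal of the American Statistical Association, 79}, 218--221.
\item Marsman, M., Maris, G., Bechger, T., \& Glas, C. (2015). Bayesian inference for low-rank Ising networks. \emph{Scientific Reports, 5}, 9050.
\item Marsman, M., Maris, G., Bechger, T., \& Glas, C. (2017). Turning simulation into estimation: Generalized exchange algorithms for exponential family models. \emph{PLoS One, 12}, e0169787.
\item Papandreou, G., \& Yuille, A. (2011). Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In \emph{International Conference on Computer Vision} (pp.~193--200).
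\item Pitt, M. (2026). Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.
\item Polson, N., Scott, J., \& Windle, J. (2013). Bayesian inference for logistic models using P\'olya-Gamma latent variables. \emph{Journal of the American Statistical Association, 108}, 1339--1349.
\item Pozza, F., Durante, D., \& Szabo, B. (2024). Skew-symmetric approximations of posterior distributions. arXiv:2409.14167.
\item Roberts, G., Gelman, A., \& Gilks, W. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Annals of Applied Probability, 7}, 110--120.
\item Tierney, L. (1994). Markov chains for exploring posterior distributions. \emph{Annals of Statistics, 22}, 1701--1762.
\item Vershynin, R. (2018). \emph{High-dimensional probability}. Cambridge University Press.
\end{list}

\section{Appendix}
\subsection{The Limiting Acceptance Rate of the SM-MH Algorithm}
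We prove Theorem~\ref{thm:limit}. Write $\eta=\eta_0+u/\sqrt n$ for the current value and $\eta^*=\eta_0+u^*/\sqrt n$ for the proposal. For $k=0,1$, let
\[
S_k=\frac1{\sqrt n}\sum_ia_i^k\big[x_i-F_i(\eta_0)\big],\qquad S_k'=\frac1{\sqrt n}\sum_ia_i^k\big[\one\{z_i\le\eta_0\}-F_i(\eta_0)\big].
\]
By the central limit theorem, $(S_0,S_1)$ and $(S_0',S_1')$ converge to independent centered normal vectors, each with covariance matrix $(\mu_{k+l})_{k,l=0,1}$. All $\mu_k$ are positive by compactness.

\emph{The current value.} Given $\mathbf x$, the density of $u$ is proportional to $f(\eta_0+u/\sqrt n)\exp\{uS_1-D_n(u)\}$. Here $D_n$ is not random and converges pointwise to $\mu_2u^2/2$. By (\ref{breg}), $D_n(u)\ge cu^2/(1+|u|/\sqrt n)$ for some $c>0$, and this exceeds any given multiple of $|u|$ once $|u|$ and $n$ are large. By dominated convergence, the conditional law of $u$ tends to $\mathcal N(s/\mu_2,1/\mu_2)$ along every sequence with $S_1\to s$. So $\xi=\sqrt{\mu_2}\,(u-S_1/\mu_2)$ is in the limit standard normal and independent of the four sums.

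\emph{The proposal.} For $k=0,1$, let
\[
\Psi_k(s)=\frac1{\sqrt n}\sum_ia_i^k\big[\one\{z_i\le\eta_0+s/\sqrt n\}-\one\{z_i\le\eta_0\}\big].
\]
Since $F_i'=a_iF_i(1-F_i)$, the mean of $\Psi_k(s)$ tends to $\mu_{k+1}s$, and its variance is $O(n^{-1/2})$. As $\Psi_k$ is monotone, it converges in probability to $\mu_{k+1}s$ uniformly on compact sets. Either $x_+$ or $x_++1$ of the variables $z_1,\dots,z_n$ are at most $\eta^*$, so $\Psi_0(u^*)=S_0-S_0'+O(n^{-1/2})$. By monotonicity $u^*$ is tight, and
\[
u^*=\frac{S_0-S_0'}{\mu_1}+o_P(1),\qquad\Delta:=\frac1{\sqrt n}\sum_{i\ne j}a_i(x_i-y_i)=S_1-S_1'-\mu_2u^*+o_P(1).
\]

\emph{The acceptance ratio.} By (\ref{orig}), $\log\alpha=(u^*-u)\Delta+\ell(\eta^*)-\ell(\eta)$. Here $\ell=0$ if $j=0$, and otherwise
\[
\ell=\log\frac{f\,F_j^{x_j}(1-F_j)^{1-x_j}}{F_j'\,F_0^{y_0}(1-F_0)^{1-y_0}} .
\]
These functions are equicontinuous at $\eta_0$, so $\ell(\eta^*)-\ell(\eta)=o_P(1)$. From here on, the symbols $S_k$, $S_k'$ and $\xi$ denote the normal limits. Put
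\[
E=\frac{\sqrt{\mu_2}}{\mu_1}S_0-\frac{S_1}{\sqrt{\mu_2}},
\]
define $E'$ in the same way from $S_0'$ and $S_1'$, and let $\Gamma=E-E'$. The variable $E$ is uncorrelated with $S_1$ and has variance $\tau^2=\mu_0\mu_2/\mu_1^2-1$. In the limit, $\Delta=-\sqrt{\mu_2}\,\Gamma$ and $\sqrt{\mu_2}\,(u^*-u)=\Gamma-S_1'/\sqrt{\mu_2}-\xi$. Hence $\log\alpha$ converges in distribution to
\[
-\Gamma^2+\Gamma\big(S_1'/\sqrt{\mu_2}+\xi\big).
\]
The term in parentheses is $\mathcal N(0,2)$ and is independent of $\Gamma\sim\mathcal N(0,2\tau^2)$.

Let $Z$ and $Z'$ be independent standard normal variables. If $X\sim\mathcal N(-s^2/2,s^2)$, then the mean of $\min\{1,e^X\}$ is $\Pr(|Z|>s/2)$ (Roberts, Gelman, \& Gilks, 1997). We apply this given $\Gamma$, with $s=\sqrt2|\Gamma|$. The limiting acceptance rate is
\[
\Pr(|Z|>\tau|Z'|)=\frac2\pi\arcsin\frac1{\sqrt{1+\tau^2}}=\frac2\pi\arcsin\frac{\mu_1}{\sqrt{\mu_0\mu_2}},
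\]
by the rotation invariance of $(Z,Z')$. \qed

\subsection{Approximate Modes}
Suppose that the origin and $m$ only approximately minimize $Q$ and $Q_Y$. Then $V(h)=V_0(h)+p\cdot h$ and $W(h)=W_0(h)+q\cdot h$, with $p=\nabla Q(0)$ and $q=C^\top\nabla Q_Y(m)$. The proof of Lemma~\ref{lem:close} applies unchanged to $V_0$ and $W_0$. That proof does not use how $t$ was chosen, so both points may be refined after $Y$ has been drawn. Refine them until
\[
|p|+|q|\le\min\{\varepsilon,\;1/(4+2\beta)\}.
\]
Write $e(r)=\varepsilon r(2+\beta r)$. Treating $r\le1$ and $r>1$ separately, we find
\[
\min\{V,W\}\ge\frac{r^2}{2(2+\beta r)}-\frac14,\qquad|V-W|\le\varepsilon r^3+\frac{e(r)}2 .
\]
Now use $\gamma=1+4e(r)$ in (\ref{T}). Then $V(T(h))\ge V(h)+2\varepsilon r^3-e(r)$ and $\log J\le4(d+2)e(r)$. It follows that
\[
W(h)-V(T(h))+\log J(h)\le2(2d+5)e(r)-\varepsilon r^3 .
\]
This is the bound in the proof of Lemma~\ref{lem:reject} with $D=2d+5$. That lemma therefore holds with $2d+5$ in place of $d+2$ in $\kappa$, and the output is still an exact draw from the posterior.

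\end{document}
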